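# Unlabeled States, Joint Measurability, and the Label Complexity of POVM Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labeled quantum states are needed to learn a class of two-outcome measurements when unlabeled states are free. For every class and every average input state, the minimax excess risk equals a smoothed Gaussian complexity, up to a power of the logarithm of the risk. No factor depends on the class or on the dimension, which may be infinite. We deduce that a class is learnable from boundedly many labels if and only if its fat-shattering dimensions are finite and its state-weighted joint measurability covering numbers are bounded. For jointly measurable classes, fat shattering determines the rate to within a square root, and this loss is unavoidable. Unlike in the classical theory, unlabeled data can make an unlearnable class learnable, even a jointly measurable one. As an application, projections of rank $r$ have label complexity $\tilde\Theta(r^2/\epsilon^4)$.

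## 1 Introduction

This paper concerns the cost of labels in the quantum PAC framework of [1, 2, 3]. A source emits quantum registers in unknown states, each with a classical binary label. The learner may measure the registers as it likes. It must then select, from a known class of POVMs, one that predicts future labels nearly as well as any other member of the class.

The framework charges the same price for a state and for its label. Yet a source can often be run many times at little cost, while labeling its output, say by its phase of matter, takes a separate experiment. We therefore ask: **how many labels does a POVM class require when unlabeled states are free?**

In classical distribution-free learning, this question leads back to the VC dimension. The usual lower bound holds even when the input distribution is known, so unlabeled data never make a class learnable (see [4]). A quantum learner is in a different position. Unlabeled copies let it learn the average input state, although it still cannot read the individual inputs. We show that this changes which classes are learnable, and we find the resulting rate for every class.

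### 1.1 Prior work

The closest work is that of Magner and Padakandla [3], who introduced joint measurability covering numbers and showed that finite fat-shattering dimension is necessary for learning. They also assert that it implies finite joint measurability covering numbers, and hence learnability (Theorem 5 and Corollary 1 of the arXiv version). Examples 1 and 2 below show that these two assertions fail as stated. Their two quantities are nevertheless the right ones for counting labels, once the covering number is weighted by a state.

Further bounds in this framework appear in [6, 7]. Fat shattering and covering numbers are used in related models in [8, 9], and [10] shows that VC dimension is insufficient when the concepts are functions of states. Learning under a known classical marginal goes back to Benedek and Itai [5].

For a finite class of size $m$, the problem is close to threshold search [11]. Chen, O'Donnell, Pelecanos and Wright [12, Appendix A] recently obtained the optimal logarithmic dependence on $m$. Estimating all $m$ risks is possible with $O(\log^2 m/\epsilon^2)$ copies [13, 14]. These bounds see only the cardinality of the class. The instance-dependent estimation bounds of [15] require $\epsilon$ to be small in terms of the dimension. We know of no earlier bounds that match up to logarithms for every measurement class at every accuracy.

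Several of our tools have precedents.

- Our upper bound is a multiscale form of the information-theoretic approach of [12, Appendix A]. It shares with that argument the passage to a prior and the choice of a good number of copies.
- Chaining of mutual information appears classically in [16], and duality with $L_1$ approximation is used to build hard agnostic instances in [17].
- Theorem 3 uses the correspondence between joint measurability and steering [18].
- Example 2 uses subspace states, familiar from quantum money [19].

### 1.2 Our contributions

1. **A rate for every class and every average state.** Theorem 2 identifies the minimax excess risk with a smoothed Gaussian complexity. The upper bound is a generic chaining argument carried out with recovery maps. The lower bound repeatedly retrains a learner on a labeling derived from its own output.

2. **The role of fat shattering.** Theorem 3 bounds the risk in terms of fat-shattering dimension and joint measurability, with an optimal exponent for jointly measurable classes.

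3. **Matching conditions for learnability.** Corollary 1 is a fundamental theorem for learning POVM classes from boundedly many labels.

4. **Examples.** We give a jointly measurable class that is learnable only with unlabeled states, and we compute the label complexity of low-rank projections.

The proofs are collected in Section 5.

## 2 Main results: the label complexity of an arbitrary class

### 2.1 Preliminaries

Let $\mathcal H$ be a separable Hilbert space. The domain consists of **all** density operators on $\mathcal H$. We identify a two-outcome POVM with its effect $0\le h\le \mathrm{Id}$ for outcome $1$. A hypothesis class $\mathrm{Hyp}$ is any nonempty set of effects. The letters $c,C$ denote positive absolute constants, and entropies are in nats. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

A distribution of state-label pairs $(X,Y)$ has an *average state* $\rho=\mathbb E X$ and a *labeling* $Z=\mathbb E[(2Y-1)X]$. The labelings compatible with $\rho$ are exactly the elements of
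$$K_\rho=\{Z:-\rho\le Z\le\rho\}=\{\sqrt\rho\,F\sqrt\rho: F=F^*,\ \|F\|\le1\}.$$
To the learner, an unlabeled example is a copy of $\rho$, and a labeled example is a copy of
$$\omega_Z=\tfrac12(\rho-Z)\otimes|0\rangle\langle0|+\tfrac12(\rho+Z)\otimes|1\rangle\langle1|.$$
The misclassification risk of $h$ is $\mathbb EY-\operatorname{tr}Zh$. Its excess risk is therefore
$$v(Z)-\operatorname{tr}Zh\in[0,1],\qquad\text{where } v(Z)=\sup_{h'\in\mathrm{Hyp}}\operatorname{tr}Zh'.$$

**Definition 1 (Label complexity).** A *semi-supervised rule* receives $n$ labeled examples. It may request unlabeled examples adaptively, provided that it stops almost surely. It makes arbitrary measurements and returns a member of $\mathrm{Hyp}$. Let $E_n(\mathrm{Hyp})$ be the infimum, over such rules, of the worst-case expected excess risk.

The *label complexity* at accuracy $\epsilon$ is the least $n$ with $E_n(\mathrm{Hyp})\le\epsilon$. The class is *label learnable* if $E_n(\mathrm{Hyp})\to0$.

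Since excess risks are bounded, the $(\epsilon,\delta)$ formulation gives the same notion of learnability.

**Definition 2 (Risk at an average state).** Let $E_n(\mathrm{Hyp},\rho)$ be the infimum, over measurements on $n$ labeled examples with outcome $\hat h\in\mathrm{Hyp}$, of
$$\sup_{Z\in K_\rho}\ \mathbb E\,[v(Z)-\operatorname{tr}Z\hat h].$$

**Theorem 1 (What unlabeled states provide).** For every $n$ and $\eta>0$, there is a semi-supervised rule whose expected excess risk is at most $E_n(\mathrm{Hyp},\rho)+\eta$ for all $\rho$ and all $Z\in K_\rho$. Moreover,
$$E_n(\mathrm{Hyp})=\sup_\rho E_n(\mathrm{Hyp},\rho).$$

### 2.2 Matching bounds

We need two seminorms on bounded Hermitian operators:
$$\|g\|_{1,\rho}=\|\sqrt\rho\,g\sqrt\rho\|_1=\max_{Z\in K_\rho}\operatorname{tr}Zg,\qquad \|g\|_{2,\rho}=(\operatorname{tr}\rho g^2)^{1/2}.$$
They satisfy $\|g\|_{1,\rho}\le\|g\|_{2,\rho}\le\|g\|$. The first measures how much $g$ can change a risk, and the second measures the noise in observing $g$.

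Let $\Gamma$ be the centered linear Gaussian process with $\mathbb E\,\Gamma(g)^2=\|g\|_{2,\rho}^2$. The Gaussian width of a finite set $T$ is $w_\rho(T)=\mathbb E\max_{t\in T}\Gamma(t)$.

**Definition 3 (Smoothed Gaussian complexity).** Set
$$G_n(\mathrm{Hyp},\rho)=\inf_T\Big\{\sup_{h\in\mathrm{Hyp}}\min_{t\in T}\|h-t\|_{1,\rho}+\frac{w_\rho(T)}{\sqrt n}\Big\},$$
where $T$ ranges over finite nonempty sets of bounded Hermitian operators.

Put $\Lambda(x)=x\ln^{3/2}(e^2/x)$, with $\Lambda(0)=0$. This function is continuous and increasing on $[0,1]$.

**Theorem 2 (The minimax risk of every POVM class).** For every class $\mathrm{Hyp}$, every state $\rho$ and every $n\ge1$,
$$c\,E_n(\mathrm{Hyp},\rho)\ \le\ G_n(\mathrm{Hyp},\rho)\ \le\ C\,\Lambda\big(E_n(\mathrm{Hyp},\rho)\big).$$

**Remark 1.** No joint measurability is assumed. The width is what governs ordinary empirical risk minimization, where every hypothesis can be evaluated on every sample. Theorem 2 says that it also governs incompatible measurements, provided that approximation and noise are measured in the two seminorms above. The lower bound on the risk applies a fortiori to learners without unlabeled data.

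## 3 Main results: fat shattering and joint measurability

### 3.1 A sharp square-root law

States $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are numbers $\theta_i$ such that, for each $s\in\{\pm1\}^d$, some $h\in\mathrm{Hyp}$ satisfies $s_i(\operatorname{tr}x_ih-\theta_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma$ be the supremum of such $d$. The rate predicted by these dimensions is
$$\phi_n=\sup_{\gamma>0}\ \gamma\min\{1,\sqrt{\mathrm{fat}_\gamma/n}\}\le\tfrac12 .$$
It tends to zero exactly when every $\mathrm{fat}_\gamma$ is finite.

A family of effects is *jointly measurable* if there is a root POVM $\Pi$ such that each member equals $\int f\,d\Pi$ for some measurable $f$ with values in $[0,1]$.

**Definition 4 (State-weighted covering numbers).** Let $\mathcal N_{JM}(\gamma,\mathrm{Hyp},\rho)$ be the least number of jointly measurable families such that every hypothesis is within $\gamma$, in $\|\cdot\|_{1,\rho}$, of a member of one of them. Let $\mathcal N(\gamma,\mathrm{Hyp},\rho)$ be the corresponding number when the families must be singletons.

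The covering number of [3] requires approximation uniformly over input states. It is therefore at least $\mathcal N_{JM}(\gamma,\mathrm{Hyp},\rho)$ for every $\rho$.

**Theorem 3 (Risk bounds via fat shattering).** Every class satisfies $E_n(\mathrm{Hyp})\ge\phi_n/16$. For every $\rho$ and $0\le\gamma<1$,
$$E_n(\mathrm{Hyp},\rho)\le C\left(\Lambda(\phi_n)+\sqrt\gamma+\sqrt{\frac{\ln\mathcal N_{JM}(\gamma,\mathrm{Hyp},\rho)}{n}}\right)^{1/2}.$$
In particular, a jointly measurable class satisfies
$$\phi_n/16\ \le\ E_n(\mathrm{Hyp})\ \le\ C\sqrt{\Lambda(\phi_n)}.$$

Example 3 shows that the last square root cannot be replaced by a larger power.

### 3.2 Necessary and sufficient conditions

**Corollary 1 (Fundamental theorem of label learnability).** The following are equivalent.

(a) $\mathrm{Hyp}$ is label learnable.

(b) $\sup_\rho G_n(\mathrm{Hyp},\rho)\to0$.

(c) For every $\gamma>0$, $\ \sup_\rho\mathcal N(\gamma,\mathrm{Hyp},\rho)<\infty$.

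(d) For every $\gamma>0$, $\ \mathrm{fat}_\gamma<\infty$ and $\sup_\rho\mathcal N_{JM}(\gamma,\mathrm{Hyp},\rho)<\infty$.

Neither half of (d) implies the other. The class of all diagonal projections on $\ell_2$ is jointly measurable and has infinite fat-shattering dimension. Example 1 gives the opposite separation.

### 3.3 Examples and applications

Below, $U_1,U_2,\dots$ are pairwise anticommuting Hermitian unitaries, and $U(a)=\sum_ia_iU_i$.

**Example 1 (Fat shattering alone is insufficient).** The class $\{(\mathrm{Id}+U_i)/2:i\ge1\}$ has $\mathrm{fat}_\gamma\le1/(4\gamma^2)$, but it is not label learnable.

**Example 2 (Unlabeled states can be indispensable).** For an odd prime $q$, let
$$V_q=\mathbb F_q^q\times\mathbb F_q^q,\qquad \Omega_q=\{(x,y)\in V_q:x\cdot y=0\}.$$
For a skew-symmetric $q\times q$ matrix $A$ over $\mathbb F_q$, let $L_A=\{(x,Ax):x\in\mathbb F_q^q\}$. Let $Q_A$ project $\ell_2(V_q)$ onto the functions invariant under translation by $L_A$. Let $h_A$ be its compression to $\ell_2(\Omega_q)$, extended by zero to $\bigoplus_q\ell_2(\Omega_q)$.

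The class of all $h_A$, over all $q$, is exactly jointly measurable and has finite fat-shattering dimension at every scale. It is label learnable. It is **not** PAC learnable from labeled examples alone.

**Example 3 (The square root is necessary).** Fix $m\ge1$ and $M\ge2$, and take $U_1,\dots,U_M$ on a finite-dimensional space. Let $\kappa=\mathbb E|b_1|$ for $b$ uniform on the unit sphere of $\mathbb R^M$. Consider the effects
$$\tfrac12\Big(\mathrm{Id}+\kappa\bigoplus_{j=1}^mU(a_j)\Big),\qquad a_1,\dots,a_m\text{ unit vectors in }\mathbb R^M.$$
This class is jointly measurable. At $n=mM$, it has $\phi_n\le1/M$ and $\Lambda(E_n(\mathrm{Hyp}))\ge c/\sqrt M$.

**Theorem 4 (Low-rank projections).** Let $\mathrm{Hyp}_r$ be the class of rank-$r$ projections on an infinite-dimensional space. For $n\ge r^2$,
$$c\,E_n(\mathrm{Hyp}_r)\le\sqrt r\,n^{-1/4}\le C\Lambda(E_n(\mathrm{Hyp}_r)).$$
Thus, for $\epsilon\le c$, the label complexity is $r^2/\epsilon^4$ up to constants and powers of $\ln(1/\epsilon)$.

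This class has $\mathrm{fat}_\gamma\le r/\gamma^2$. Fat shattering thus predicts $r/\epsilon^2$ labels, and the true answer is essentially its square.

## 4 Conclusion

With free unlabeled states, the cost of learning a POVM class is determined by a Gaussian complexity, and its finiteness is determined by fat shattering together with joint measurability.

Some questions remain. We do not know whether the logarithmic factor in Theorem 2 is needed. Our rules use collective measurements and are obtained from a minimax theorem, so it would be useful to have explicit ones. Finally, we have not optimized the number of unlabeled states. By Example 2, it cannot in general be bounded independently of the source.

## 5 Supplementary material: proofs

Let $\mathrm F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$. The Bures distance $\beta=\sqrt{2-2\mathrm F}$ is a metric that contracts under channels. Besides textbook facts about entropy and Gaussian processes, we use three results.

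- **Recovery [20].** For every finite-dimensional state $\sigma_{J\mathsf{BQ}}$, there is a channel $\mathcal R:\mathsf B\to J\mathsf B$ with $\mathrm F(\sigma_{J\mathsf{BQ}},\mathcal R(\sigma_{\mathsf{BQ}}))\ge e^{-I(J;\mathsf Q|\mathsf B)/2}$.

- **Majorizing measures [21].** A finite subset $T$ of a Euclidean space, with Gaussian width $w$, has subsets $T_j$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le Cw$ for all $t\in T$.

- **Entropy bound [22].** For a class of $[0,1]$-valued functions, any probability measure $\mu$ and $0<\theta<1$, the $\theta$-covering number in $L_2(\mu)$ is at most $(2/\theta)^{C\,\mathrm{fat}_{c\theta}}$.

### 5.1 Proof of Theorem 1

**Lemma 1 (Continuity).** If a rule has expected excess risk at most $\epsilon$ on $K_{\rho'}$, then it has expected excess risk at most $\epsilon+(2n+4)\|\rho-\rho'\|_1^{1/2}$ on $K_\rho$.

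*Proof.* Put $\delta=\|\sqrt\rho-\sqrt{\rho'}\|_2$. The Powers–Størmer inequality gives $\delta\le\|\rho-\rho'\|_1^{1/2}$. Pair $Z=\sqrt\rho F\sqrt\rho$ with $Z'=\sqrt{\rho'}F\sqrt{\rho'}$. By Hölder's inequality, $\|Z-Z'\|_1\le2\delta$, and the two labeled states differ by at most $4\delta$ in trace norm.

The output distributions therefore differ by at most $2n\delta$ in total variation. The excess risk of each hypothesis changes by at most $4\delta$. ∎

Fix a basis $e_1,e_2,\dots$. Measure $u$ unlabeled examples in this basis, and let $d$ be the largest index seen. By exchangeability, the expected weight of $\rho$ beyond index $d$ is at most $1/(u+1)$. Hence the compression of $\rho$ to the first $d$ basis vectors has expected trace-norm error at most $2/\sqrt{u+1}$.

Now estimate the $d^2$ entries of this compression, using a number of further copies that depends on $d$. Round the result to a state $\hat\rho$ in a fixed countable dense set. In this way $\mathbb E\|\hat\rho-\rho\|_1$ can be made arbitrarily small, uniformly in $\rho$.

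Apply a nearly optimal rule for $\hat\rho$ to the labeled examples. Using Lemma 1 once in each direction proves the first assertion. For the second, note that a learner who knows $\rho$ can prepare unlabeled examples itself, so $E_n(\mathrm{Hyp},\rho)\le E_n(\mathrm{Hyp})$. ∎

### 5.2 Proof of Theorem 2

The proof has four steps.

1. We reduce to finite dimension.
2. We prove the upper bound on the risk by chaining recovery maps.
3. We turn a large value of $G_n$ into a subgaussian random labeling of large value.
4. We show that such a labeling forces a large risk.

#### Step 1: Reduction to finite dimension

Let $P$ project onto finitely many leading eigenvectors of $\rho$ with nonzero eigenvalues. Put $p=\operatorname{tr}P\rho$, $\rho_P=P\rho/p$ and $\mathrm{Hyp}_P=\{PhP:h\in\mathrm{Hyp}\}$. We use three observations.

- The map $g\mapsto PgP$ contracts both seminorms. By the Sudakov–Fernique inequality, it does not increase widths.
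- On operators $g=PgP$, we have $\|g\|_{1,\rho}=p\|g\|_{1,\rho_P}$ and $\|g\|_{2,\rho}=\sqrt p\,\|g\|_{2,\rho_P}$.
- Hölder's inequality gives $\|h-PhP\|_{1,\rho}\le2\sqrt{1-p}$ for every effect $h$.

Together they give
$$p\,G_n(\mathrm{Hyp}_P,\rho_P)\le G_n(\mathrm{Hyp},\rho)\le G_n(\mathrm{Hyp}_P,\rho_P)+2\sqrt{1-p}.$$
Also $E_n(\mathrm{Hyp}_P,\rho_P)=E_n(\mathrm{Hyp},\rho_P)\to E_n(\mathrm{Hyp},\rho)$ as $p\to1$, by Lemma 1.

We may therefore assume that $\mathcal H$ is finite-dimensional and that $\rho$ is invertible. We write matrices in an eigenbasis of $\rho$, with eigenvalues $\rho_a$. We also write $\Gamma(g)=\operatorname{tr}\Gamma g$ for a Gaussian Hermitian matrix $\Gamma$.

#### Step 2: Chaining with recovery maps

**Lemma 2 (Quantum chaining).** For every finite set $T$ of Hermitian operators, there is a measurement on $n$ labeled examples, with outcome $\hat t\in T$, such that for all $Z\in K_\rho$,
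$$\max_{t\in T}\operatorname{tr}Zt-\mathbb E\operatorname{tr}Z\hat t\le Cw_\rho(T)/\sqrt n.$$

This implies $E_n\le CG_n$. Indeed, suppose that every hypothesis is within $\alpha$ of $T$ in $\|\cdot\|_{1,\rho}$. Discard the points of $T$ that are not within $\alpha$ of a hypothesis, apply the lemma, and return a hypothesis within $\alpha$ of $\hat t$. The expected excess risk is at most $2\alpha+Cw_\rho(T)/\sqrt n$.

*Proof.* Assume $|T|\ge2$ and write $w=w_\rho(T)$. The POVMs with outcomes in $T$ form a compact convex set, and the quantity to be bounded is affine in the POVM. By the minimax theorem, it suffices to bound its average under each finitely supported prior on $Z$, with a measurement that may depend on the prior. Fix such a prior, and let $t^*=t^*(Z)$ maximize $\operatorname{tr}Zt$.

*Successive approximations.* Take sets $T_j$ from the majorizing measure theorem for $\|\cdot\|_{2,\rho}$, with $T_0=\{t_0\}$ and $T_j=T$ for large $j$. Write $d_j(t)=\operatorname{dist}(t,T_j)$. Put $\Delta=\max_td_0(t)\le Cw$ and $\lambda_k=2^k/\Delta$. For $k\ge0$, define
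$$\Psi_k(t)=\min_{j\ge0}\big(2^j+\lambda_k^2d_j(t)^2\big).$$
Choose a minimizing $j$, and let $q_k(t)$ be a nearest point to $t$ in that $T_j$. For some finite $m$, we have $q_m(t)=t$ for all $t$. Put $q_{-1}(t)=t_0$ and $g_k=q_k-q_{k-1}$. We claim that
$$\|g_k(t)\|_{2,\rho}\le\frac{3\sqrt{\Psi_k(t)}}{\lambda_k},\qquad \mathrm H(q_k(t^*))\le2\,\mathbb E\Psi_k(t^*),\qquad \sum_{k\ge0}\frac{\Psi_k(t)}{\lambda_k}\le Cw. \tag{1}$$

For $k\ge1$, the first bound follows from $\|t-q_k(t)\|_{2,\rho}\le\sqrt{\Psi_k(t)}/\lambda_k$ and $\Psi_{k-1}\le\Psi_k$. For $k=0$, it follows from $\|g_0(t)\|_{2,\rho}\le\Delta$.

For the second bound, give each pair $(j,t')$ with $t'\in T_j$ the probability $2^{-j-1}/|T_j|$. Its negative logarithm is at most $2\cdot2^j$, and entropy is at most cross-entropy.

For the third bound, assign to each $k$ the least $j$ with $\lambda_kd_j(t)\le2^{j/2}$. Then $\Psi_k(t)\le2^{j+1}$. The indices assigned $j=0$ contribute at most $4\Delta$. Those assigned a given $j\ge1$ satisfy $\lambda_k^{-1}<2^{-(j-1)/2}d_{j-1}(t)$, so they contribute at most $8\cdot2^{(j-1)/2}d_{j-1}(t)$. Summing over $j$ proves (1).

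*Choosing the number of copies.* Let $J_k=q_k(t^*)$, stored in classical registers. Consider $n+1$ examples $\mathsf Q_1,\dots,\mathsf Q_{n+1}$. The chain rule gives
$$\sum_{s=0}^nI(J_k;\mathsf Q_{s+1}\mid \mathsf Q_1\cdots\mathsf Q_s\,J_{<k})\le\mathrm H(J_k).$$
Divide by $\lambda_k$, sum over $k$ and use (1). We obtain a single $s\le n$ with the following property. Writing $\mathsf B=\mathsf Q_1\cdots\mathsf Q_s$, $\mathsf Q=\mathsf Q_{s+1}$ and $\iota_k=I(J_k;\mathsf Q\mid\mathsf BJ_{<k})$,
$$\sum_{k=0}^m\iota_k/\lambda_k\le Cw/n. \tag{2}$$
The measurement will act on $\mathsf B$. The register $\mathsf Q$ is used only in the analysis.

*The measurement.* Let $\sigma_k$ be the joint state of $J_{\le k}\mathsf{BQ}$. Call a sequence *admissible* if it equals $(q_0(t),\dots,q_k(t))$ for some $t\in T$.

For each value of $J_{<k}$ of positive probability, apply the recovery theorem to the conditional state of $J_k\mathsf{BQ}$. Follow the resulting channel by measuring the new register and, if the extended sequence is inadmissible, replacing its last entry by an admissible one. This postprocessing fixes the true conditional state, so it cannot lower the fidelity. For an admissible history of probability zero, append any admissible entry.

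These maps form a channel $\mathcal R_k$, controlled by $J_{<k}$. Fidelity averages over classical blocks with matching weights, and $e^{-x/2}\ge1-x/2$. Hence
$$\beta(\sigma_k,\mathcal R_k\sigma_{k-1})\le\sqrt{\iota_k}.$$

The learner applies $\mathcal R_0,\dots,\mathcal R_m$ in turn and outputs the last entry $\hat t$. By admissibility, the whole recovered sequence is $(q_k(\hat t))_k$. Put $\hat\sigma_k=\mathcal R_k\cdots\mathcal R_0\sigma_{-1}$. The triangle inequality and contractivity give
$$\beta(\sigma_k,\hat\sigma_k)\le\sum_{l\le k}\sqrt{\iota_l}. \tag{3}$$

*Summing the errors.* For any observable $O$, choosing purifications at distance $\beta(\sigma,\sigma')$ by Uhlmann's theorem gives
$$|\operatorname{tr}O(\sigma-\sigma')|\le\beta(\sigma,\sigma')\Big(\sqrt{\operatorname{tr}O^2\sigma}+\sqrt{\operatorname{tr}O^2\sigma'}\Big). \tag{4}$$
Let $O_k$ be the observable, controlled by $J_{\le k}$, that acts on $\mathsf Q$ as
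$$(J_k-J_{k-1})\otimes(|1\rangle\langle1|-|0\rangle\langle0|),\qquad J_{-1}=t_0 .$$
Given $Z$, the register $\mathsf Q$ is in state $\omega_Z$ and is independent of both the true and the recovered sequences. Therefore
$$\operatorname{tr}O_k\sigma_k=\mathbb E\operatorname{tr}Zg_k(t^*),\qquad\operatorname{tr}O_k^2\sigma_k=\mathbb E\|g_k(t^*)\|_{2,\rho}^2 .$$
The same identities hold for $\hat\sigma_k$, with $\hat t$ in place of $t^*$.

Put $u_k=\mathbb E[\Psi_k(t^*)+\Psi_k(\hat t)]/\lambda_k$ and $y_l=\iota_l/\lambda_l$. Since $t=t_0+\sum_{k\le m}g_k(t)$, inequalities (1), (3) and (4) give
$$\mathbb E\operatorname{tr}Z(t^*-\hat t)\le6\sum_{l\le k\le m}2^{-(k-l)/2}\sqrt{u_ky_l}\le C\Big(\sum_ku_k\Big)^{1/2}\Big(\sum_ly_l\Big)^{1/2}.$$
The last step is Cauchy–Schwarz for each fixed value of $k-l$. By (1) and (2), the right side is at most $Cw/\sqrt n$. ∎

#### Step 3: From complexity to a random labeling

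Call a random element $Z$ of $K_\rho$ *$b$-subgaussian* if, for every Hermitian $g$,
$$\mathbb E\,e^{\operatorname{tr}Zg}\le e^{b^2\|g\|_{2,\rho}^2/2}.$$

**Lemma 3 (Duality).** For every $\eta>0$, there is an $n^{-1/2}$-subgaussian labeling with $\mathbb E\,v(Z)\ge\frac12G_n(\mathrm{Hyp},\rho)-\eta$.

*Proof.* Let $H_0\subseteq\mathrm{Hyp}$ be a finite $\eta$-net in operator norm. Then
$$G_n(\mathrm{Hyp},\rho)-\eta\le g_*:=\inf_{(t_h)}\Big\{\max_{h\in H_0}\|h-t_h\|_{1,\rho}+n^{-1/2}\,\mathbb E\max_{h\in H_0}\operatorname{tr}\Gamma t_h\Big\}.$$
The two terms are the support functions, evaluated at $(h-t_h)_h$ and $(t_h)_h$ respectively, of
$$\mathcal A=\{(q_hZ_h)_h:\ q\text{ a probability vector on }H_0,\ Z_h\in K_\rho\},$$
$$\mathcal B=\{(n^{-1/2}\,\mathbb E[\Gamma\,1_{S=h}])_h:\ S\in H_0\text{ jointly distributed with }\Gamma\}.$$
Both sets are convex and contain zero. Both are compact, the second because the conditional probabilities of $S$ given $\Gamma$ form a weak-* compact set.

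Exchange the infimum with the maximum over $\mathcal A\times\mathcal B$. The inner infimum is $-\infty$ unless the two tuples coincide. We obtain $q$, $(Z_h)$ and $S$ with
$$q_hZ_h=n^{-1/2}\,\mathbb E[\Gamma1_{S=h}]\ \text{ for all }h,\qquad\sum_hq_h\operatorname{tr}Z_hh=g_*.$$

Let $\xi$ be an independent fair bit. Set $S'=S$ if $\xi=1$, and otherwise draw $S'$ independently from $q$. Define $Z=n^{-1/2}\,\mathbb E[\xi\Gamma\mid S']$. On the event $S'=h$,
$$Z=\frac{q_h}{q_h+\Pr[S=h]}\,Z_h\in K_\rho.$$
By Jensen's inequality, $Z$ is $n^{-1/2}$-subgaussian. Finally, $\mathbb E\,v(Z)\ge\mathbb E\operatorname{tr}ZS'=g_*/2$. ∎

#### Step 4: Retraining the learner on its own output

The norm dual to $\|\cdot\|_{2,\rho}$ is given by $\|Z\|_*^2=\sum_{a,b}2|Z_{ab}|^2/(\rho_a+\rho_b)$.

**Lemma 4 (Information in one example).** For $Z\in K_\rho$ and $L\ge0$,
$$D(\omega_Z\|\omega_0)\le L\|Z\|_*^2+2e^{-L}.$$

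*Proof.* By continuity, assume $\rho\pm Z>0$. The logarithm is operator concave, so $\ln(\rho\pm Z)$ is bounded above by its first-order expansion at $\rho$. Substituting this in the definition of relative entropy, the terms $\pm\operatorname{tr}Z$ cancel and we get
$$D(\omega_Z\|\omega_0)\le\sum_{a,b}|Z_{ab}|^2\,\frac{\ln\rho_a-\ln\rho_b}{\rho_a-\rho_b}.$$
The quotient is read as $1/\rho_a$ when $\rho_a=\rho_b$. For $x\ge y>0$, two applications of $\ln z\le z-1$ give
$$\frac{\ln x-\ln y}{x-y}\le\frac{1+\ln(x/y)}x\le\frac Lx+\frac{e^{-L}}y\le\frac{2L}{x+y}+e^{-L}\Big(\frac1x+\frac1y\Big).$$
Writing $Z=\sqrt\rho F\sqrt\rho$, we have $\sum_{a,b}|Z_{ab}|^2/\rho_b=\operatorname{tr}\rho F^2\le1$. The lemma follows. ∎

**Lemma 5 (Subgaussian labelings force a large risk).** Every $n^{-1/2}$-subgaussian labeling satisfies
$$\mathbb E\,v(Z)\le C\Lambda(E_n(\mathrm{Hyp},\rho)).$$

*Proof.* The claim is trivial if $E_n=1$. Otherwise fix $\epsilon\in(E_n,1]$ and a rule with expected excess risk at most $\epsilon$ on $K_\rho$. By rounding a slightly better rule to a net, we may assume that it has finitely many outputs.

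Put $L=2\ln(e^2/\epsilon)\ge4$, and replace $Z$ by $Z/(2\sqrt L)$. The new labeling is $b$-subgaussian with $b^2=1/(4nL)$. It suffices to prove that it satisfies $\mathbb E\,v(Z)\le3L\epsilon$, and then to let $\epsilon$ decrease to $E_n$.

Set $Z_0=Z$. For $k\ge1$, let $h_k$ be the output of a fresh run of the rule on $\omega_{Z_{k-1}}^{\otimes n}$, and put
$$Z_k=\mathbb E[Z\mid h_k]\in K_\rho,\qquad I_k=I(Z;h_k),\qquad v_k=\mathbb E\operatorname{tr}Zh_k=\mathbb E\operatorname{tr}Z_kh_k.$$
We show that each round loses at most $\epsilon$ in value but roughly halves the information.

First, $v_1\ge\mathbb E\,v(Z)-\epsilon$. For $k\ge1$, the sequence $Z\to h_k\to h_{k+1}$ is a Markov chain, so
$$v_{k+1}=\mathbb E\operatorname{tr}Z_kh_{k+1}\ge\mathbb E\,v(Z_k)-\epsilon\ge v_k-\epsilon. \tag{5}$$

Next, for each value of $h_k$ and each Hermitian $g$, the Donsker–Varadhan inequality gives
$$\operatorname{tr}Z_kg\le D(P_{Z|h_k}\|P_Z)+b^2\|g\|_{2,\rho}^2/2.$$
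Optimizing over $g$ and averaging over $h_k$ yields
$$\mathbb E\|Z_k\|_*^2\le2b^2I_k. \tag{6}$$

By data processing and the Holevo bound, $I_{k+1}\le n\,\mathbb E\,D(\omega_{Z_k}\|\omega_0)$ for $k\ge0$. Lemma 4 with parameter zero gives $I_1\le2n$. For $k\ge1$, Lemma 4 with parameter $L$ and (6) give
$$I_{k+1}\le\tfrac12I_k+2n\epsilon^2.$$
By induction, $I_k\le4n(2^{-k}+\epsilon^2)$.

Take $k=\lceil2L\rceil$, so that $I_k\le8n\epsilon^2$. Since $\|h_k\|_{2,\rho}\le1$, inequality (6) gives $v_k\le\sqrt{2b^2I_k}\le\epsilon$. By (5), $\mathbb E\,v(Z)\le(k+1)\epsilon\le3L\epsilon$. ∎

Lemmas 3 and 5 give $G_n\le C\Lambda(E_n)$, which completes the proof of Theorem 2. ∎

### 5.3 Proof of Theorem 3

We first prove the lower bound by a classical argument. For the upper bound, we use a root POVM to decompose $\rho$ into an ensemble of states. We then reconstruct each effect from its values on that ensemble, where fat shattering applies.

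#### Step 1: The lower bound

For independent uniform signs $s_i$, set
$$\mathfrak R_m=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathrm{Hyp}}\sum_{i=1}^ms_i\operatorname{tr}x_ih .$$
This sequence is nondecreasing, and $\mathfrak R_d\ge\gamma d$ whenever $d\le\mathrm{fat}_\gamma$. Repeating each state $k$ times and applying the inequalities of Jensen and Khintchine gives
$$\mathfrak R_{kd}\ge\mathbb E|s_1+\dots+s_k|\ \mathfrak R_d\ge\sqrt{k/2}\ \mathfrak R_d .$$
In particular $\mathfrak R_{8n}\ge2\mathfrak R_n$. Taking $d=\min\{\mathrm{fat}_\gamma,n\}$, when this is positive, and $k=\lfloor n/d\rfloor$, we also get
$$\phi_n\le2\mathfrak R_n/n. \tag{7}$$

Choose $x_1,\dots,x_{8n}$ nearly attaining $\mathfrak R_{8n}$. Let the source pick $i$ uniformly and emit $x_i$ with label $(1+s_i)/2$. Then $\rho$ does not depend on $s$, and $Z=\frac1{8n}\sum_is_ix_i$.

Even if the sampled indices are revealed, the output $\hat h$ is independent of the unsampled signs. Hence $\mathbb E\operatorname{tr}Z\hat h\le\mathfrak R_n/(8n)$, and
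$$E_n(\mathrm{Hyp})\ge\frac{\mathfrak R_{8n}-\mathfrak R_n}{8n}\ge\frac{\phi_n}{16}.$$

#### Step 2: Reconstructing jointly measurable effects

Compression preserves joint measurability and does not increase $\phi_n$. Also $\|g\|_{1,\rho_P}\le\|g\|_{1,\rho}/p$. By Step 1 of Section 5.2, we may again take $\rho$ invertible on a finite-dimensional space.

Given a root POVM $\Pi$, let $\mu=\operatorname{tr}\rho\,\Pi(\cdot)$ and
$$x_z=\sqrt\rho\,\frac{d\Pi}{d\mu}(z)\sqrt\rho .$$
For almost every $z$, this is a state. For Hermitian $g$, write $\bar g(z)=\operatorname{tr}x_zg$.

**Lemma 6 (Reconstruction).** For every $\tau>0$, there is a linear map $A$ from $L_2(\mu)$ to the Hermitian operators such that
$$\|Au\|_{2,\rho}\le\frac{\|u\|_{L_2(\mu)}}{2\tau}\ \text{ for all }u,\qquad\|g-A\bar g\|_{1,\rho}\le\frac\tau2\ \text{ whenever }g=\int f\,d\Pi,\ |f|\le1 .$$

*Proof.* Give the Hermitian operators the inner product $\langle g,g'\rangle=\operatorname{tr}(\sqrt\rho\,g\sqrt\rho\,g')$, with norm $|\cdot|$. The map $Bf=\int f\,d\Pi$ has adjoint $B^*g=\bar g$.

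Let $W$ multiply the $(a,b)$ entry of a matrix by $\big((\rho_a+\rho_b)/(2\sqrt{\rho_a\rho_b})\big)^{1/2}$. Then $W$ is self-adjoint, $W\ge1$, and $|Wg|=\|g\|_{2,\rho}$. Consequently,
$$\|g\|_{1,\rho}=\max_{\|F\|\le1}\langle WF,W^{-1}g\rangle\le|W^{-1}g|. \tag{8}$$

Define
$$A=\int_0^\infty e^{-s\tau^2W^2}B\,e^{-sB^*B}\,ds .$$
Integrating the derivative of the integrand gives $\tau^2W^2A+AB^*B=B$. By Cauchy–Schwarz and the spectral theorem,
$$|\langle g,WAu\rangle|^2\le\int_0^\infty|We^{-s\tau^2W^2}g|^2ds\int_0^\infty|Be^{-sB^*B}u|^2ds\le\frac{|g|^2}{2\tau^2}\cdot\frac{\|u\|_{L_2(\mu)}^2}2 .$$
This is the first claim. If $g=Bf$, then $g-A\bar g=\tau^2W^2Af$. By (8), its $\|\cdot\|_{1,\rho}$ norm is at most $\tau^2|WAf|\le\tau/2$. ∎

#### Step 3: Bounding the Gaussian complexity

If $\phi_n=0$, then $\mathrm{Hyp}$ is a singleton and there is nothing to prove. Otherwise, the definition of $\phi_n$ gives $\mathrm{fat}_\theta\le n\phi_n^2/\theta^2$ for $\theta>\phi_n$. Because the $x_z$ are states, the same bound holds for the function class $\{\bar h:h\in\mathrm{Hyp}\}$.

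Let $\mathcal C$ be a maximal $\alpha$-separated subset of this function class in $L_2(\mu)$, where $\alpha$ is a sufficiently large constant times $\phi_n$. If $\alpha>1$, then $\mathcal C$ is a single point and has width zero. Otherwise, by [22] and Dudley's inequality, $\mathcal C$ is finite and has Gaussian width at most
$$C\sqrt n\,\phi_n\int_{\alpha/6}^1\sqrt{\ln(2/\theta)}\,\frac{d\theta}\theta\le C\sqrt n\,\Lambda(\phi_n). \tag{9}$$

Suppose that $\|h-g\|_{1,\rho}\le\gamma$ for an effect $g$ with root $\Pi$. Since $\|Bf\|\le1$ whenever $|f|\le1$,
$$\|\bar h-\bar g\|_{L_1(\mu)}=\sup_{|f|\le1}\langle Bf,h-g\rangle\le\gamma .$$
As $|\bar h-\bar g|\le1$, the $L_2(\mu)$ distance is at most $\sqrt\gamma$. Choose $u\in\mathcal C$ within $\alpha$ of $\bar h$, and write
$$h-Au=(h-g)+(g-A\bar g)+A(\bar g-u).$$
Lemma 6 gives
$$\|h-Au\|_{1,\rho}\le\gamma+\frac\tau2+\frac{\sqrt\gamma+\alpha}{2\tau}.$$

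Do this for each of the $N=\mathcal N_{JM}(\gamma,\mathrm{Hyp},\rho)$ roots, and let $T$ be the union of the sets $A\mathcal C$. By Sudakov–Fernique, each of these sets has width at most $1/(2\tau)$ times the bound (9). Each also lies in the $\|\cdot\|_{2,\rho}$ ball of radius $1/(2\tau)$. By Gaussian concentration, taking the union adds at most $\sqrt{2\ln N}/(2\tau)$ to the largest width. Hence
$$G_n(\mathrm{Hyp},\rho)\le\gamma+\frac\tau2+\frac C\tau\Big(\Lambda(\phi_n)+\sqrt\gamma+\sqrt{\frac{\ln N}n}\Big).$$
Optimize $\tau$, use $\gamma\le\gamma^{1/4}$, and apply Theorem 2. ∎

### 5.4 Proof of Corollary 1

Theorems 1 and 2 show that (a) and (b) are equivalent.

Assume (b). Given $\gamma$, choose $n$ with $\sup_\rho G_n<\gamma$. For each $\rho$, there is a set $T$ that approximates $\mathrm{Hyp}$ within $\gamma$ and has width less than $\gamma\sqrt n$. By Sudakov's inequality, $T$ is covered by $e^{Cn}$ balls of radius $\gamma$ in $\|\cdot\|_{2,\rho}$. Moving the centers into $\mathrm{Hyp}$ gives $\mathcal N(4\gamma,\mathrm{Hyp},\rho)\le e^{Cn}$, which proves (c).

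Conversely, (c) implies (b) because
$$G_n(\mathrm{Hyp},\rho)\le\gamma+\sqrt{2\ln\mathcal N(\gamma,\mathrm{Hyp},\rho)/n}.$$

Conditions (a) and (c) imply (d), by the lower bound in Theorem 3 and the inequality $\mathcal N_{JM}\le\mathcal N$. Finally, (d) implies (a) by the upper bound in Theorem 3, on letting $n\to\infty$ and then $\gamma\to0$. ∎

### 5.5 Proof of Theorem 4

Put $k=\lceil\sqrt n\rceil\ge r$.

#### Step 1: The upper bound

Let $P$ project onto $k$ leading eigenvectors of $\rho$, so that $\|(\mathrm{Id}-P)\rho\|\le1/k$. A rank-$r$ projection $h$ then has $\|h(\mathrm{Id}-P)\sqrt\rho\|_2\le\sqrt{r/k}$. Using $h=h^2$ and Hölder's inequality, we get $\|h-PhP\|_{1,\rho}\le2\sqrt{r/k}$.

The operators $PhP$ have Hilbert–Schmidt norm at most $\sqrt r$. On $P\mathcal H$, the Gaussian matrix satisfies
$$\mathbb E\|\Gamma\|_2^2=\sum_{a,b\le k}\frac{\rho_a+\rho_b}2\le k .$$
Every finite net of these operators therefore has width at most $\sqrt{rk}$. It follows that
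$$G_n(\mathrm{Hyp}_r,\rho)\le2\sqrt{r/k}+\sqrt{rk/n}\le C\sqrt r\,n^{-1/4},$$
and Theorems 1 and 2 apply.

#### Step 2: The lower bound

Take $\rho=\frac1{2r}\mathrm{Id}_r\oplus\frac1{2k}\mathrm{Id}_k$. Let $\Xi$ be a $k\times r$ matrix of independent standard complex Gaussians, with polar decomposition $\Xi=V|\Xi|$. Unitary invariance gives $\mathbb E[\Xi\mid V]=\nu V$, where $\nu=\mathbb E\operatorname{tr}|\Xi|/r$.

The moments $\mathbb E\operatorname{tr}|\Xi|^2=kr$ and $\mathbb E\operatorname{tr}|\Xi|^4=kr(k+r)$, with Hölder's inequality, give $\nu\ge k/\sqrt{k+r}\ge\sqrt{k/2}$. Define
$$Z=\frac1{2\sqrt{rk}}\begin{pmatrix}0&V^*\\V&0\end{pmatrix}\in K_\rho,\qquad h_V=\frac12\begin{pmatrix}\mathrm{Id}&V^*\\V&VV^*\end{pmatrix}\in\mathrm{Hyp}_r .$$
Then $\operatorname{tr}Zh_V=\frac12\sqrt{r/k}$.

For Hermitian $g$ with lower left block $g_{21}$, we have $\operatorname{tr}Zg=\operatorname{Re}\operatorname{tr}(V^*g_{21})/\sqrt{rk}$. By Jensen's inequality,
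$$\ln\mathbb E\,e^{\operatorname{tr}Zg}\le\frac{\|g_{21}\|_2^2}{4rk\nu^2}\le\frac{\|g\|_{2,\rho}^2}{k^2},$$
where we used $\|g\|_{2,\rho}^2\ge\|g_{21}\|_2^2/(2r)$. So $Z/\sqrt2$ is $n^{-1/2}$-subgaussian, and Lemma 5 gives the lower bound. ∎

The fat-shattering bound stated after the theorem follows from
$$\mathfrak R_d\le\sqrt r\,\sup_{x_1,\dots,x_d}\mathbb E\Big\|\sum_is_ix_i\Big\|_2\le\sqrt{rd}.$$

### 5.6 Verification of the examples

Since $U(a)^2=|a|^2\,\mathrm{Id}$, the vector $(\operatorname{tr}xU_i)_i$ has Euclidean length at most $\operatorname{tr}x$ for every $x\ge0$.

**Example 1.** This observation gives $\mathfrak R_d\le\sqrt d/2$, and hence $\mathrm{fat}_\gamma\le1/(4\gamma^2)$.

The operators $U_1,\dots,U_M$ generate a finite-dimensional algebra, so they have a nonzero finite-dimensional invariant subspace. Let $\rho$ be maximally mixed on it. Since $|U_i-U_j|=\sqrt2\,\mathrm{Id}$ for $i\ne j$, the first $M$ hypotheses are at mutual distance $1/\sqrt2$ in $\|\cdot\|_{1,\rho}$. As $M$ is arbitrary, condition (c) of Corollary 1 fails.

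**Example 2.** All the $Q_A$ are diagonal in the Fourier basis of $\ell_2(V_q)$. The compressed Fourier measurements, taken over all $q$, thus form a common root.

Because $x\cdot Ax=0$, a point $(x,Ax+y)$ lies in $\Omega_q$ exactly when $x\cdot y=0$. So $\Omega_q$ contains all of $L_A$ and a fraction $1/q$ of each other coset. If $u_A$ is the normalized indicator of $L_A$, it follows that
$$h_Au_A=u_A,\qquad\big\|h_A-|u_A\rangle\langle u_A|\big\|=1/q .$$

At any fixed scale, all but finitely many hypotheses are therefore close in operator norm to rank-one projections. Rank-one projections satisfy condition (c), by Theorem 4 and Corollary 1, so the present class does too. Hence it is label learnable, and all its fat-shattering dimensions are finite.

Now draw $A$ uniformly, and let the source always emit $|u_A\rangle\langle u_A|$ with label $1$. Then $h_A$ has risk zero. For $A'\ne A$ in the same block,
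$$\langle u_A,u_{A'}\rangle=q^{-\operatorname{rank}(A-A')}\le1/q .$$
Every other hypothesis thus accepts with probability at most $q^{-2}+q^{-1}<1/2$. To achieve excess risk at most $1/2$, a learner must identify $A$.

There are $q^{q(q-1)/2}$ equally likely choices of $A$, and $n$ examples lie in a space of dimension at most $q^{2qn}$. Any measurement succeeds with probability at most $q^{2qn-q(q-1)/2}$. For fixed $n$, this tends to zero as $q\to\infty$, so the class is not PAC learnable from labeled examples alone.

**Example 3.** Measure the block index $j$, and then apply the POVM $(\mathrm{Id}+U(b))\,db$ on the unit sphere, with $db$ the uniform probability measure. Reporting $1$ when $\langle a_j,b\rangle>0$ implements the stated effect. So the class is jointly measurable. Recall that $c/\sqrt M\le\kappa\le1/\sqrt M$.

If $p_{ij}$ is the weight of the state $x_i$ in block $j$, then
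$$\mathfrak R_n\le\sup\ \frac\kappa2\sum_{j=1}^m\Big(\sum_{i=1}^np_{ij}^2\Big)^{1/2}\le\frac\kappa2\sqrt{mn}.$$
At $n=mM$, inequality (7) gives $\phi_n\le1/M$.

Let $\rho$ be maximally mixed. For independent uniform sign vectors $s_j\in\{\pm1\}^M$, put
$$Z=M^{-1/2}\rho\bigoplus_jU(s_j)\in K_\rho .$$
The operators $e_{ji}=\sqrt m\,|j\rangle\langle j|\otimes U_i$ are orthonormal for $\|\cdot\|_{2,\rho}$, and
$$\operatorname{tr}Zg=n^{-1/2}\sum_{j,i}s_{ji}\operatorname{tr}(\rho\,e_{ji}\,g).$$
By Hoeffding's lemma and Bessel's inequality, $Z$ is $n^{-1/2}$-subgaussian. Choosing $a_j=s_j/\sqrt M$ shows that $\mathbb E\,v(Z)\ge\kappa/2$. Lemma 5 now gives $\Lambda(E_n(\mathrm{Hyp}))\ge c/\sqrt M$. ∎
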